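\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\texttt{TP-Probe}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hl}{\widehat{\ell}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{argmin}

\title{Multi-Armed Bandits with Anonymous Temporally-Partitioned Rewards:\\ Minimax Regret for Every Spread}
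\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the reward of a decision is paid in parts over later rounds, the learner often sees only the total that arrives in each round. We determine the minimax regret of this problem for nonstochastic rewards with the $\beta$-spread property of van den Broek et al., which caps the part paid after $k$ rounds by $B(k)$ for a known distribution $B$. With $K$ arms, horizon $T$ and $Y\sim B$, the rate is
\[
\min_{S}\Big\{\sqrt{|S|KT}+T\,\Prob(Y\notin S)\Big\}+\E\min\Big\{T,\sqrt{YT\ln K}\Big\},
\]
where $S$ ranges over finite sets of lags. The second term is unavoidable even with full information. The first, which is the price of anonymity, does not change when the lags are permuted. It depends on how many lags carry the reward, and not on how late or how scattered they are. We give an algorithm, \alg, that attains this rate for every $B$, including spreads with unbounded support, and that tolerates a misspecified $B$. Our lower bound matches it up to a universal constant for every unimodal spread at every horizon, and for every finitely supported spread at long horizons. In all other cases it matches up to a factor $O(\sqrt{\ln T})$.
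\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and tries to earn as much as the best arm would. Romano et al.~\cite{romano} studied the case in which the reward of a pull arrives in parts, called MAB with temporally-partitioned rewards (TP-MAB). Van den Broek et al.~\cite{broek} then described the timing of these parts by a distribution $B$, through the \emph{$\beta$-spread property}, and asked how the shape of $B$ affects regret. Their bounds involve two statistics of $B$: its mean and its index of coincidence $\sum_k B(k)^2$.

Both papers assume that rewards are stationary and that every part can be traced to the pull that caused it. Consider a course platform that chooses one promotion each day. A promotion brings in enrolment fees at once, renewals at monthly intervals, and examination fees at the end of term. The platform knows this schedule, and so it knows $B$. But demand drifts over the year, and the daily revenue does not say which promotion earned it. Here the spread is the only link between decisions and observations, so its shape matters a great deal.

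The known way to learn from such \emph{anonymous} totals is to hold an arm for longer than the largest lag. If all lags are below $\tau$, this gives regret $O(\sqrt{\tau KT})$~\cite{composite}. The method makes no use of the shape of $B$. We show what can be gained by using it, for every $B$.

\subsubsection*{Our Contributions}
\begin{enumerate}
\item We show that the minimax regret is the sum of two terms. The \emph{anonymity cost} depends only on the values of $B$ in sorted order. The \emph{waiting cost} is a truncated half-moment of $B$.
\item We prove that both costs are unavoidable (Theorem~\ref{thm:lower}). The bound loses a factor $O(\sqrt{\ln T})$ only when the spread is not unimodal and the horizon is short compared with the number of relevant lags.
\item We give an algorithm that attains their sum up to a universal constant, for all $B$, $K$ and $T$ (Theorem~\ref{thm:upper}). It runs many overlapping experiments at once and learns from each as soon as it ends.
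\item We evaluate the rate for specific spreads. In particular, two spreads whose tails agree up to constants can have regrets that differ by a power of $T$.
\end{enumerate}

\section{Background and Related Work}

For nonstochastic bandits with a fixed delay $d$, the minimax regret is of order $\sqrt{KT}+\sqrt{dT\ln K}$ whenever this is below $T$~\cite{coop,zimmert}. Bar-On and Mansour~\cite{baron} allow the feedback on each pull to be revised over time. Their bound is $\widetilde O(\sqrt{KT+\Lambda})$, where $\Lambda$ sums the error of the current feedback over all pulls and all later rounds. In these models, as in TP-MAB~\cite{romano,broek}, feedback is attributed to its pull.

Pike-Burke et al.~\cite{pike} studied anonymous feedback with stochastic rewards. The work closest to ours is that of Cesa-Bianchi et al.~\cite{composite}, whose observation model we use. They let an oblivious adversary split each loss freely among $\tau$ consecutive rounds. They prove the bound $O(\sqrt{\tau KT})$ and a lower bound that matches it up to a logarithmic factor. Wang et al.~\cite{wang} obtain regret of order $T^{2/3}$ without knowing $\tau$, and Wan et al.~\cite{wan} show that this order is necessary, up to logarithms, if the split can react to the learner. These results are stated in terms of the largest lag and do not consider a cap on each lag.

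Our proofs borrow several tools. We use the Tsallis regularizer~\cite{audibert}, combined with entropy as in~\cite{zimmert}. Taking mirror steps from past iterates is related to the interleaving method of~\cite{weinberger} and to Banker mirror descent~\cite{banker}. We couple the arms of different rounds by correlated sampling~\cite{kleinberg,angel}. Our rule for assigning pulls to observations resembles the 1-hop-max clustering that Ugander and Yin~\cite{ugander} use in non-adaptive network experiments. The use of a privacy-type bound to control adaptivity comes from~\cite{dwork}. The lower bound averages over a hidden best arm as in~\cite{auer}, and hides that arm behind a Gaussian process common to all arms as in~\cite{dekel}.

\section{Problem Formulation}

There are $K\ge2$ arms and $T\ge1$ rounds. A \emph{spread} is a probability mass function $B$ on the lags $\{0,1,2,\dots\}$. We write $Y$ for a random lag with law $B$, put $B(S)=\sum_{k\in S}B(k)$, and set $B(k)=0$ for $k<0$. Pulling arm $i$ in round $s$ produces partial rewards $x^i_{s,k}$ for $k\ge0$. The part $x^i_{s,k}$ is paid at the end of round $s+k$.

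\begin{definition}[$\beta$-spread, after~\cite{broek}]
A reward array $x$ has spread $B$ if $0\le x^i_{s,k}\le B(k)$ for all $i$, $s$ and $k$.
\end{definition}

This is the cap condition of~\cite{broek} with maximum reward one and with one round per group. Section~\ref{sec:examples} treats longer groups. The array is fixed before play and is otherwise arbitrary. Random rewards that are independent of the learner's randomization are covered by conditioning on the array.

In round $t$ the learner pulls an arm $i_t$ and observes only
\[
y_t=\sum_{k=0}^{t-1}x^{i_{t-k}}_{t-k,k}\in[0,1].
\]

\begin{definition}[Regret]
The regret of an algorithm on an array $x$ is
\[
\regret_T=\max_i\ \E\sum_{s=1}^T\sum_{k\ge0}\big(x^i_{s,k}-x^{i_s}_{s,k}\big).
\]
The minimax regret $\regret^*_T(B)$ is the infimum, over algorithms that know $B$, $K$ and $T$, of the supremum of $\regret_T$ over arrays with spread $B$.
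\end{definition}

\subsection{Solution Approach: Two Costs of a Spread}

Let $\delta_m=1-\max_{|S|\le m}B(S)$ be the mass outside the $m$ heaviest lags.

\begin{definition}[Anonymity cost and waiting cost]
\[
\A(B)=\min_{m\ge0}\big\{\sqrt{mKT}+T\delta_m\big\},\qquad
\D(B)=\sum_{k\ge0}B(k)\min\big\{T,\sqrt{kT\ln K}\big\}.
\]
The \emph{effective number of lags} is $m_*=\min\{m\ge1:T\delta_m\le\sqrt{mKT}\}$.
\end{definition}

We omit the argument $B$ when it is clear. Trying $m=0$, $m=m_*-1$ and $m=m_*$ gives
\begin{equation}\label{eq:Abounds}
\A\le\min\big\{T,\ 2T\delta_{m_*-1},\ 2\sqrt{m_*KT}\big\}.
\end{equation}
The anonymity cost has a second description, in terms of the index of coincidence $\IC(Q)=\sum_kQ(k)^2$ of the mixture components $Q$ of $B$.

\begin{proposition}\label{prop:ic}
$\A$ is within a factor of two of $\sup\min\{wT,\sqrt{KT/\IC(Q)}\}$, where the supremum is over spreads $Q$ and weights $w>0$ with $wQ\le B$.
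\end{proposition}

\begin{proof}
Let $wQ\le B$ and let $S$ be finite. If $Q(S)\le1/2$, then $TB(S^c)\ge wT/2$. Otherwise $|S|\IC(Q)\ge Q(S)^2\ge1/4$. Hence $\A$ is at least half the supremum.

Conversely, let $b$ be the $m_*$-th largest value of $B$. It is positive because $\delta_{m_*-1}>0$. Define a weight $w_*$ and a spread $Q_*$ by $w_*Q_*(k)=\min\{B(k),b\}$. Then $w_*=m_*b+\delta_{m_*}$, so $Q_*\le1/m_*$ and
\begin{equation}\label{eq:Qstar}
w_*Q_*\le B,\qquad w_*\ge\delta_{m_*-1},\qquad \IC(Q_*)\le1/m_*.
\end{equation}
Now apply \eqref{eq:Abounds}.
\end{proof}

\section{Lower Bound on Regret}

Call $B$ \emph{unimodal} if $\{k:B(k)>z\}$ is an interval of integers for every $z>0$. The Beta-Binomial, Zipfian, Boltzmann and hypergeometric spreads tested in~\cite{broek} are all unimodal.

\begin{theorem}\label{thm:lower}
For every $B$, $K$ and $T$,
\[
\regret^*_T(B)\ \ge\ \max\Big\{\frac{\A}{3500\,\Gamma},\ \frac{\D}{10}\Big\},
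\]
where $\Gamma=1$ if $B$ is unimodal or $T\ge Km_*^2$, and $\Gamma=\sqrt{\ln(40T)}$ otherwise. The bound $\D/10$ holds even if the learner sees each partial reward of every arm when it falls due.
\end{theorem}

\subsubsection*{Comparison with the Lower Bound of Cesa-Bianchi et al.}
The lower bound of~\cite{composite} concerns rewards without caps, so it does not apply to a prescribed spread. For the uniform spread on $\{0,\dots,\tau-1\}$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:ic} give $\Omega(\min\{T,\sqrt{\tau KT}\})$, with no logarithmic loss. The uniform spread is therefore as hard as having no caps at all.

More generally, $\A\ge\frac12\min\{T,\sqrt{KT/\IC(B)}\}$. The leading term of the upper bound in~\cite{broek} is proportional to $\IC(B)$. A small index of coincidence thus helps in their model and hurts in ours.

\subsubsection*{Proof Sketch for Theorem~\ref{thm:lower}}
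For the waiting cost, the part at lag $k$ is set by the sign of a random walk over the $k+1$ rounds that end with its payment. The learner cannot predict any of these signs. Since all lags use the same walk, their contributions to the best arm add up.

For the anonymity cost, one hidden arm earns an extra $\varepsilon Q_*(k)$ at lag $k$. Its trace in the observations is the learner's own sequence of pulls, convolved with $\varepsilon Q_*$. We add to all arms a white noise convolved with the same sequence. This masks the trace equally well for every pattern of pulls, and the variance needed depends on $Q_*$ only through $\IC(Q_*)$. The remaining work is to respect the caps. The full proof is in Appendix~\ref{app:lower}.

\section{Proposed Algorithm and Regret Upper Bound}

\subsection{Proposed Algorithm: \alg}

The input is an assumed spread $\hB\ge0$, with total mass at most one and with finite support $S=\{k_1<\dots<k_m\}$, where $m\ge1$. It need not equal $B$.

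A natural way to test an arm in round $t$ is to pull it in every round of $t-S$. Two such tests compete for a pull when their distance is a difference of two lags. For $S=\{0,\dots,r-1\}\cup\{r,2r,\dots,r^2\}$, every distance up to $r^2=m^2/4$ is such a difference, so only $O(T/m^2)$ disjoint tests fit. \alg\ instead runs about $T/(2m)$ overlapping tests. It has four parts.

\paragraph{Probes and owners.}
Each round is marked in advance as a \emph{probe} with probability $\nu=1/(2m)$. The pull of round $s$ is offered to the \emph{earliest} probe in $s+S$. The offer is thinned so that each round of $s+S$ becomes the \emph{owner} $\omega(s)$ of the pull with the same probability $q=\nu(1-\nu)^{m-1}$. We set $\omega(s)=\bot$ if there is no owner. The lags controlled by round $t$ are
\[
C_t=\{k\in S:\ k<t,\ \omega(t-k)=t\}.
\]

\paragraph{Shared seeds.}
A \emph{seed} $\xi$ is a vector of $K$ independent standard exponential variables. For a distribution $p$ over the arms, let $h(\xi,p)=\argmin_j\xi(j)/p(j)$. All pulls with the same owner use the owner's seed, each with the distribution that is current at the time. They therefore tend to agree, although the distribution keeps changing.

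\paragraph{One bit per probe.}
A seed is used before its probe occurs, so it can affect earlier observations and, through them, the learner's distribution. The earliest-probe rule excludes any such effect through the lags in $S$. To limit the effect through the other lags, the learner keeps only one noisy bit from each probe.

\paragraph{An anchor at each lag.}
Let $H(p,p')=\sum_j(\sqrt{p(j)}-\sqrt{p'(j)})^2/\sqrt{p'(j)}$, the Bregman divergence of $-2\sum_j\sqrt{p(j)}$. Given a loss estimate $\hl_t$, the next distribution is
\begin{equation}\label{eq:update}
p_{t+1}=\argmin_p\Big\{\langle\hl_t,p\rangle+\frac1\eta H(p,p_t)+\sum_{k\ge1}\lambda_k\KL(p,p_{t+1-k})\Big\},
\end{equation}
where $p$ ranges over the simplex and
\[
\eta=\frac1{10\sqrt{mT}},\qquad
\lambda_k=\hB(k)\sqrt{\frac{T}{k\ln K}}\ \ind\Big\{k\le\frac T{\ln K}\Big\}.
\]

\begin{algorithm}[ht]
\caption{\alg}
\begin{algorithmic}[1]
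\STATE \textbf{Input:} $T$ and $\hB$, with support $S=\{k_1<\dots<k_m\}$
\STATE For $1\le t\le T+k_m$, draw independently $Z_t\sim\mathrm{Bernoulli}(\nu)$, seeds $\xi_t,\zeta_t$, and $U_t,V_t$ uniform on $[0,1]$
\STATE Let $p_t$ be uniform for all $t\le1$
\FOR{$t=1,\dots,T$}
\STATE Let $j$ be the least index with $Z_{t+k_j}=1$, if there is one
\IF{$j$ exists and $V_t\le(1-\nu)^{m-j}$}
\STATE Set $\omega(t)=t+k_j$ and pull $i_t=h(\xi_{\omega(t)},p_t)$
\ELSE
\STATE Set $\omega(t)=\bot$ and pull $i_t=h(\zeta_t,p_t)$
\ENDIF
\STATE Observe $y_t$ and set $\hl_t=0$
\IF{$Z_t=1$}
\STATE $I_t=h(\xi_t,p_t)$ and $d_t=\sum_{k\in C_t}\hB(k)\ind\{i_{t-k}\ne I_t\}$
\STATE $\theta_t=(3-y_t-d_t)/4$ and $b_t=\ind\{U_t\le\theta_t\}$
\STATE $\hl_t(I_t)=4b_t/(q\,p_t(I_t))$
\ENDIF
\STATE Compute $p_{t+1}$ by \eqref{eq:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The term $d_t$ credits the tested arm $I_t$ with the assumed cap of every controlled pull that used a different arm.

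\subsection{Regret Upper Bound of \alg}

We extend the formula for $\D$ to sequences of total mass below one.

\begin{theorem}\label{thm:upper}
Let the rewards have spread $B$, and let $\delta=\sum_k(B(k)-\hB(k))_+$. The regret of \alg\ with input $\hB$ satisfies
\[
\regret_T\ \le\ 40\sqrt{mKT}+10\,\delta T+5\,\D(\hB).
\]
Consequently, $\regret_T^*(B)\le40\,\A(B)+5\,\D(B)$ for every $B$, $K$ and $T$.
\end{theorem}

The second claim follows by letting $\hB$ be the restriction of $B$ to its $m$ heaviest lags and choosing the best $m$. The choice $m=0$ corresponds to the trivial bound $T$. With Theorem~\ref{thm:lower}, this gives $\regret^*_T(B)=\Theta(\A+\D)$ whenever $\Gamma=1$, with universal constants.

\subsubsection*{Comparison with Earlier Upper Bounds}
If all lags are below $\tau$, then $\A+\D\le2\sqrt{\tau KT}$. So on rewards with a known spread, Theorem~\ref{thm:upper} is never worse than the bound of~\cite{composite}, up to a constant. It can be better by a factor of order $\sqrt\tau$. Put mass $\tau^{-1/2}$ at lag $\tau-1$ and the rest at lag $0$. Then \alg\ has regret $O(\sqrt{KT})$, as if there were no delay. For this spread the quantity $\Lambda$ of~\cite{baron} can be of order $T\sqrt\tau$. For fixed $K$ and large $\tau$, our bound is thus also smaller than theirs, which assumes attribution.

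The guarantee in~\cite{broek} requires the assumed spread to be the true one. In Theorem~\ref{thm:upper}, a wrong input costs $O(T)$ times the mass by which it underestimates the caps.

\subsubsection*{Proof Sketch of Theorem~\ref{thm:upper}}
A probe controls a constant fraction of the lags in $S$ on average. The other pulls add a baseline that is the same for every tested arm and cancels in the regret.

The main difficulty is that $p_t$ is not independent of the seed $\xi_t$ or of the future probe marks. A seed drives at most $m$ pulls. Each of them pays at most $\delta$ outside $S$, and only a fraction $1/(2m)$ of all rounds are probes. The expected influence of the seed on all earlier bits together is therefore $O(\delta)$. We turn this into a bias of $O(\delta)$ per round.

Finally, disagreement between pulls with the same owner costs $O(\sum_k\hB(k)\|p_t-p_{t-k}\|_1)$ per round. The anchor at lag $k$ absorbs the $k$-th term at a price of order $\hB(k)\sqrt{kT\ln K}$. The full proof is in Appendix~\ref{app:upper}.

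\section{Results for Specific Spreads}\label{sec:examples}

We now evaluate the two theorems in three settings. All statements here are analytic; we report no simulations.

\subsection*{Setting 1: Finitely Many Lags}
Suppose $B$ has $m$ atoms, all below $\tau$ and each of mass at least $b$. Let $T\ge\max\{mK/b^2,\ \tau\ln K\}$. Then $T\delta_j\ge Tb\ge\sqrt{mKT}$ for $j<m$, so $\A=\sqrt{mKT}$. Also $T\ge Km_*^2$, because $m_*\le m\le1/b$. Hence
\[
\regret_T^*(B)=\Theta\Big(\sqrt{mKT}+\E\big[\sqrt Y\big]\sqrt{T\ln K}\Big),
\]
with universal constants. Consecutive, periodic and irregular payment schedules with the same number of lags have the same anonymity cost.

\subsection*{Setting 2: Unbounded Spreads}
Fix $K$ and $a>0$, and let $T\to\infty$. For $B(k)\propto(k+1)^{-1-a}$ we have $\delta_m=\Theta(m^{-a})$. This spread is unimodal, and $\D\le\A$ because its heaviest lags come first. For the spread with $B(2^j)\propto2^{-aj}$, $j\ge0$, we have $\delta_m=2^{-am}$ and $m_*=O(\ln T)$, while $\D$ is a sum of two geometric series. So $\Gamma=1$ in both cases, and we obtain the following rates.

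\begin{center}
\begin{tabular}{lll}
\toprule
Spread & Range of $a$ & Order of $\regret_T^*(B)$\\
\midrule
$B(k)\propto(k+1)^{-1-a}$ & $a>0$ & $T^{(a+1)/(2a+1)}$\\
$B(2^j)\propto2^{-aj}$ & $a>1/2$ & $\sqrt{T\ln T}$\\
 & $a=1/2$ & $\sqrt T\,\ln T$\\
 & $a<1/2$ & $T^{1-a}$\\
\bottomrule
\end{tabular}
\end{center}

Both families have $\Prob(Y>k)=\Theta(k^{-a})$, so the decay of the tail does not determine the regret. Nor does a finite mean make a spread easy. With $a=2$, the first family has a finite mean and regret of order $T^{3/5}$. With $a=3/4$, the second has an infinite mean and regret of order $\sqrt{T\ln T}$.

\subsection*{Setting 3: Caps on Groups of Rounds}
In~\cite{romano,broek}, the cap $B(k)$ applies to the sum of the nonnegative parts at lags $k\phi,\dots,(k+1)\phi-1$, for a group length $\phi$. Assume that $\phi$ divides $T$. Then our bounds hold, up to universal constants, with $\A+\D$ replaced by
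\[
\min_{m\ge0}\big\{\sqrt{m\phi KT}+T\delta_m\big\}+\E\min\big\{T,\sqrt{Y\phi T\ln K}\big\}
\]
and with $\Gamma$ computed at horizon $T/\phi$. This expression is $\phi$ times the value of $\A+\D$ at horizon $T/\phi$.

To see this, cut time into blocks of $\phi$ rounds. For the upper bound, hold one arm in each block, add the observations of the block, and divide by $2\phi$. Group $k$ is paid $k$ or $k+1$ blocks after the pull. The block problem therefore has spread $B'(k)=(B(k)+B(k-1))/2$. Using the sets $S\cup(S+1)$ gives $\A(B')\le\sqrt2\,\A(B)$. Using $\sqrt{k+1}\le\sqrt k+1$ gives $\D(B')\le\D(B)+\A(B)$.

For the lower bound, pay group $k$ of every pull in block $s$ in the last round of block $s+k$. The learner then faces our problem at horizon $T/\phi$, except that it may divide a pull among several arms. Appendix~\ref{app:lower} allows this.

\section{Concluding Remarks and Future Work}

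With anonymous feedback, a spread affects the minimax regret in two separate ways. Its sorted values determine the cost of telling the pulls apart, and its truncated half-moment determines the cost of waiting for them. \alg\ attains the sum of these costs for every spread. Three questions remain open.
\begin{enumerate}
\item We have not determined whether the factor $\sqrt{\ln(40T)}$ is needed when $B$ is not unimodal and $T<Km_*^2$.
\item The algorithm is told which lags are heavy. We do not know the minimax regret when only their number is given.
\item If each arm has its own spread, the timing of a payment carries information about its source, and a different rate may result.
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We prove the theorem for a stronger learner. In round $s$ it chooses a probability vector $a_s$, and its partial rewards are $\sum_ia_s(i)x^i_{s,k}$. An ordinary pull is the case $a_s(i)=\ind\{i_s=i\}$. We fix such a learner and draw the array at random before play. It suffices to bound the average regret from below.

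\subsection*{Step 1: The waiting cost}

Let $n=\min\{\lfloor\log_2K\rfloor,T\}$ and $L=\lfloor T/n\rfloor$, so that $nL\ge T/2$. Label each arm $i$ with a vector $\sigma^i\in\{-1,1\}^n$, using every vector at least once. Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussians. For $s$ in the $j$-th segment $\{(j-1)L+1,\dots,jL\}$, where $j\le n$, set
\[
g_{s,k}=\sign\big(\gamma_s+\dots+\gamma_{\min\{s+k,jL\}}\big),\qquad
x^i_{s,k}=\tfrac12B(k)\big(1+\sigma^i_jg_{s,k}\big).
\]
Pulls after round $nL$ earn nothing.

Every part that falls due before round $s$, for any arm, is a function of $\gamma_1,\dots,\gamma_{s-1}$. So $a_s$ is independent of the centred variables $g_{s,k}$, even with full information. The best arm has the better sign in every segment. The average regret is therefore
\[
\frac n2\,\E\Big|\sum_{s=1}^L\sum_kB(k)g_{s,k}\Big|
\ \ge\ \frac n2\sum_kB(k)\sum_{s=1}^L\E\big[g_{s,k}\sign(\gamma_1+\dots+\gamma_L)\big].
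\]
For centred jointly Gaussian variables with correlation $\rho\ge0$, the product of the signs has mean $\frac2\pi\arcsin\rho\ge\frac2\pi\rho$. Put $l=L-s+1$ and $w_k=\min\{k+1,L\}$. In the term $(s,k)$ we have $\rho=\sqrt{\min\{w_k,l\}/L}\ge\sqrt{w_kl}/L$. Since $\sum_{l\le L}\sqrt l\ge\frac23L^{3/2}$, the average regret is at least
\[
\frac2{3\pi}\sum_kB(k)\,n\sqrt{w_kL}.
\]
If $n=T$, then $n\sqrt{w_kL}=T$. Otherwise $n\ge\frac12\ln K$, and
\[
n\sqrt{w_kL}=\min\big\{\sqrt{(k+1)n\cdot nL},\ nL\big\}\ge\tfrac12\min\big\{\sqrt{kT\ln K},\ T\big\}.
\]
In both cases $\regret_T^*(B)\ge\D/(3\pi)\ge\D/10$.

\subsection*{Step 2: Masking a better arm}

Let $t_0=\lfloor T/2\rfloor$. If $\Prob(Y>t_0)>1/2$, then $\D\ge\frac T2\sqrt{(\ln2)/2}\ge T/4\ge\A/4$, and Step~1 proves the theorem. So assume from now on that $\Prob(Y<t)\ge1/2$ for all $t>t_0$.

Consider a matrix $F=(F_{t,s})$, with rows $t>t_0$ and columns $t_0<s\le T$, such that
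\begin{equation}\label{eq:F}
0\le F_{t,s}\le B(t-s),\qquad \sum_sF_{t,s}\le\varepsilon\le\tfrac14,\qquad \sum_sF_{t,s}^2\le\kappa,
\end{equation}
where $\kappa>0$. Let $J$ be the number of distinct rows with $t\le T$. Let $|F|$ be the sum of all entries, including those with $t>T$.

\begin{lemma}\label{lem:mask}
\textup{(a)} If $10\kappa T+44J\varepsilon^4\le K/8$, then $\regret_T^*(B)\ge|F|/54$.

\textup{(b)} If $\kappa T\ln(40T)\le K/8$, then $\regret_T^*(B)\ge|F|/40$.
\end{lemma}

\begin{proof}
We will choose random $g_t\in[-1,1]$ and $c_t\in[0,1]$ before play. Put $F_{t,s}=0$ for $s\le t_0$. In instance $i\in\{1,\dots,K\}$, all parts paid up to round $t_0$ are zero, and for $t=s+k>t_0$,
\[
x^j_{s,k}=\frac{B(k)(1+g_t)}{8\,\Prob(Y<t)}+\frac{c_tF_{t,s}}8\,\ind\{j=i\}.
\]
This lies between $0$ and $B(k)/2+B(k)/8$, so the array has spread $B$. Instance $0$ omits the second term. Write $\E_i$ for expectation in instance $i$. For $t_0<t\le T$, the observation in instance $i$ satisfies
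\[
8y_t-1=g_t+c_tu^i_t,\qquad\text{where } u^i_t=\sum_sF_{t,s}a_s(i)\text{ and }u^0_t=0.
\]
Comparing the learner with arm $i$, its average regret in instance $i\ge1$ is at least
\begin{equation}\label{eq:reglow}
\frac18\sum_{t,s}F_{t,s}\,\E_i\big[c_t(1-a_s(i))\big]\ \ge\ \frac18\sum_{t,s}F_{t,s}\big(\E c_t-\E_ia_s(i)\big).
\end{equation}

\emph{Part (a).} Draw independent $\gamma_s\sim\mathcal N(0,1/(20\kappa))$. Draw one further independent $\mathcal N(0,1/20)$ variable for each distinct row of $F$, and let $W_t$ be the one that belongs to row $t$. Set
\[
N_t=\sum_sF_{t,s}\gamma_s+W_t,\qquad g_t=\tanh N_t,\qquad c_t=1-g_t^2.
\]
Then $\E c_t\ge1-\E N_t^2\ge0.9$.

Put $G_s=\gamma_s+a_s(i)$ in instance $i\ge1$, and $G_s=\gamma_s$ in instance $0$. Let $P_i$ be the joint law of the learner's internal randomness and of $(G_t,y_t)_{t_0<t\le T}$. We bound $\KL(P_0,P_i)$ by the chain rule, revealing $G_t$ before $y_t$.

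The past determines $a_t$ and is independent of $\gamma_t$. So $G_t$ contributes $10\kappa\,a_t(i)^2$. If row $t$ has occurred before, then $y_t$ repeats an earlier observation in both instances and contributes nothing.

Otherwise $W_t$ is independent of the past and of $G_t$. The variable $X=\sum_sF_{t,s}G_s+W_t$ then has the same conditional law $\mathcal N(\mu,1/20)$ in both instances, where $\mu=\sum_sF_{t,s}G_s$. In instance $0$ we have $\artanh(8y_t-1)=X$. In instance $i$, write $u=u^i_t\le1/4$, so that $N_t=X-u$. The identities
\[
1\pm\big(g+(1-g^2)u\big)=(1\pm g)\big(1\pm(1\mp g)u\big)
\]
give $\artanh(8y_t-1)=X+r(X-u)$, where
\[
r(z)=\frac12\ln\frac{1+u_-}{1-u_+}-u,\qquad u_\pm=(1\pm\tanh z)\,u.
\]
Here $u_-+u_+=2u$ and $0\le u_\pm\le2u\le1/2$. Thus $2r$ is the sum of $\ln(1+u_-)-u_-\in[-u_-^2/2,0]$ and $-\ln(1-u_+)-u_+\in[0,u_+^2]$. It follows that $|r|\le2u^2$. Differentiating gives
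\[
0\le r'(z)=\frac{(1-\tanh^2z)\,u^2}{(1+u_-)(1-u_+)}\le2u^2.
\]
So $z\mapsto z+r(z-u)$ is an increasing bijection of the line. Its inverse has the form $z\mapsto z+v(z)$ with $|v|\le2u^2$ and $|v'|\le2u^2$. If $\varphi$ is the density of $X$, the two conditional densities to compare are $\varphi(z)$ and $\varphi(z+v(z))(1+v'(z))$. Their divergence is
\begin{align*}
&\E\big[20(X-\mu)v(X)+10v(X)^2-\ln(1+v'(X))\big]\\
&\qquad=\E\big[10v(X)^2+v'(X)-\ln(1+v'(X))\big]\le44u^4.
\end{align*}
The equality is Gaussian integration by parts, and the inequality uses $z-\ln(1+z)\le z^2$ for $|z|\le1/2$.

We have $\sum_ia_t(i)^2\le1$ and $\sum_i(u_t^i)^4\le(\sum_iu^i_t)^4\le\varepsilon^4$. All expectations in the chain rule are under $P_0$, so
\[
\sum_{i=1}^K\KL(P_0,P_i)\le10\kappa T+44J\varepsilon^4\le K/8.
\]
By the inequalities of Pinsker and Jensen, the total variation distance between $P_0$ and $P_i$ is at most $1/4$ on average over $i$. Hence, for each $s$,
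\begin{equation}\label{eq:avg}
\frac1K\sum_{i=1}^K\E_ia_s(i)\le\frac1K+\frac14\le\frac34.
\end{equation}
Averaging \eqref{eq:reglow} over $i$ gives $\regret_T^*(B)\ge0.15|F|/8\ge|F|/54$.

\emph{Part (b).} Draw independent $\gamma_s\sim\mathcal N(0,1/(2\kappa\ln(40T)))$. Put $N_t=\sum_sF_{t,s}\gamma_s$ and $c_t=1$, and let $g_t$ be $N_t$ clipped to $[-1,1]$. Consider first the game without clipping, extending the learner arbitrarily to observations outside $[0,1]$. There $8y_t-1=\sum_sF_{t,s}G_s$ in every instance, so only the $G_s$ contribute to the divergence. This gives $\sum_i\KL(P_0,P_i)\le\kappa T\ln(40T)\le K/8$, and \eqref{eq:avg} holds.

Clipping occurs by round $T$ with probability at most $2Te^{-\ln(40T)}=1/20$. So in the real game the left side of \eqref{eq:avg} is at most $0.8$. Now \eqref{eq:reglow} gives $\regret_T^*(B)\ge|F|/40$.
\end{proof}

\subsection*{Final Step: Choosing the matrix}

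Write $m=m_*$ and put $\varepsilon=\A/(32T)$. By \eqref{eq:Abounds},
\[
\varepsilon\le\frac1{32},\qquad \varepsilon\le\delta_{m-1},\qquad \frac{\varepsilon^2T}m\le\frac K{256}.
\]
If every column of $F$ sums to $\varepsilon$, then $|F|\ge\varepsilon T/2=\A/64$. Lemma~\ref{lem:mask}(a), when it applies, then gives $\regret_T^*(B)\ge\A/3456$.

\paragraph{The case $T\ge Km^2$.}
Take $F_{t,s}=\varepsilon Q_*(t-s)$. By \eqref{eq:Qstar}, this satisfies \eqref{eq:F} with $\kappa=\varepsilon^2/m$, and its columns sum to $\varepsilon$. Also $J\varepsilon^4\le T\varepsilon^4\le m^2K^2/(256^2T)\le K/256^2$. Since $10/256+44/256^2<1/8$, part~(a) applies.

\paragraph{The general case.}
Divide the same matrix by $\sqrt{\ln(40T)}$. We may then take $\kappa=\varepsilon^2/(m\ln(40T))$, so that $\kappa T\ln(40T)\le K/256$. Part~(b) gives $\regret_T^*(B)\ge\A/(2560\sqrt{\ln(40T)})$.

\paragraph{The unimodal case.}
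Let $L=\lceil m/3\rceil$, so that $3(L-1)\le m-1$. For each integer $l$ put
\[
f(l)=\min\{B(k):|k-lL|\le L-1\},\qquad\text{and let}\qquad \varepsilon_0=L\sum_lf(l).
\]
For $z>0$, the set $\{k:B(k)>z\}$ is an interval; let $n(z)$ be its size. We have $f(l)>z$ exactly when $lL$ lies in the subinterval obtained by removing $L-1$ integers from each end. The number of such $l$ is at least $(n(z)-3(L-1))_+/L$. Integrating over $z$ gives
\[
\varepsilon_0\ge\int_0^\infty\big(n(z)-3(L-1)\big)_+\,dz=\delta_{3(L-1)}\ge\delta_{m-1}\ge\varepsilon.
\]
Cut the rounds after $t_0$ into blocks of length $L$. Set $F_{t,s}=(\varepsilon/\varepsilon_0)f(l)$, where $l$ is the index of the block of $t$ minus that of the block of $s$. Then $|t-s-lL|\le L-1$, so $F_{t,s}\le B(t-s)$. Columns sum to $\varepsilon$, rows sum to at most $\varepsilon$, and entries are at most $\varepsilon/L$. Hence \eqref{eq:F} holds with $\kappa=3\varepsilon^2/m$.

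Rows in the same block are equal, so $J\le3T/m+1$ and $J\varepsilon^2\le3K/256+1/1024\le K/64$. Therefore
\[
10\kappa T+44J\varepsilon^4\le\Big(\frac{30}{256}+\frac{44}{64\cdot1024}\Big)K<\frac K8,
\]
and part~(a) applies. This proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Preliminaries}

Fix the array $x$ and an arm $i$, and let $e_i$ be the point mass at $i$. We will use the following facts without further comment. First, $B(S^c)\le\delta\le1$. Second, $\theta_t\in[1/4,3/4]$, because $y_t,d_t\in[0,1]$. Third, $q\ge\nu/2$ by Bernoulli's inequality. Finally, for each $j$,
\[
\Prob(\omega(s)=s+k_j)=(1-\nu)^{j-1}\nu\,(1-\nu)^{m-j}=q.
\]
Quantities that are defined only at probes are taken to be zero when multiplied by $Z_t=0$.

\begin{fact}[Correlated sampling; see~\cite{kleinberg,angel}]\label{fact:seed}
For distributions $p,p'$ with positive entries, $h(\xi,p)$ has law $p$, and $\Prob(h(\xi,p)\ne h(\xi,p'))\le\|p-p'\|_1$.
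\end{fact}

\begin{proof}
Conditioning on $\xi(j)$ shows that both values equal $j$ with probability
\[
\Big(\sum_l\max\Big\{\frac{p(l)}{p(j)},\frac{p'(l)}{p'(j)}\Big\}\Big)^{-1}
\ge\frac{\min\{p(j),p'(j)\}}{\sum_l\max\{p(l),p'(l)\}}.
\]
Taking $p'=p$ gives the first claim. With $z=\|p-p'\|_1$, the sum of the right side over $j$ is $(1-z/2)/(1+z/2)\ge1-z$.
\end{proof}

We measure the movement of the distributions by
\[
M_t=\sum_{k\in S}\hB(k)\min\{1,\|p_t-p_{t-k}\|_1\}\in[0,1].
\]

\begin{lemma}\label{lem:omd}
For any nonnegative vectors $\hl_t$, the update \eqref{eq:update} satisfies
\[
\sum_{t=1}^T\big(\langle\hl_t,p_t-e_i\rangle+2M_t\big)\le\frac{2\sqrt K}\eta+\eta\sum_{t=1}^T\sum_jp_t(j)^{3/2}\hl_t(j)^2+3\D(\hB).
\]
\end{lemma}

\begin{proof}
The minimizer in \eqref{eq:update} has positive entries, because the derivative of $-2\sqrt z$ tends to $-\infty$ at zero. The first-order condition and the three-point identity for Bregman divergences give
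\begin{align*}
&\langle\hl_t,p_{t+1}-e_i\rangle+\frac1\eta H(p_{t+1},p_t)+\sum_k\lambda_k\KL(p_{t+1},p_{t+1-k})\\
&\quad=\frac1\eta\big[H(e_i,p_t)-H(e_i,p_{t+1})\big]+\sum_k\lambda_k\big[\KL(e_i,p_{t+1-k})-\KL(e_i,p_{t+1})\big].
\end{align*}
Sum over $t$. The first bracket contributes at most $H(e_i,p_1)\le2\sqrt K$. In the $k$-th bracket of the last sum, the only positive terms that do not cancel have index $t+1-k\le1$. There are at most $k$ of them, and each equals $\ln K$.

With $z_j=\sqrt{p_t(j)}-\sqrt{p_{t+1}(j)}$ we have $p_t(j)-p_{t+1}(j)\le2\sqrt{p_t(j)}\,z_j$. Hence
\begin{align*}
\langle\hl_t,p_t-p_{t+1}\rangle-\frac1\eta H(p_{t+1},p_t)
&\le\sum_j\Big(2\hl_t(j)\sqrt{p_t(j)}\,z_j-\frac{z_j^2}{\eta\sqrt{p_t(j)}}\Big)\\
&\le\eta\sum_jp_t(j)^{3/2}\hl_t(j)^2.
\end{align*}
Now use Pinsker's inequality and $p_1=p_{1-k}$. The left side of the lemma is at most the first two terms on its right side, plus the sum over $k\ge1$ of
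\[
k\lambda_k\ln K+\sum_{t=1}^T\Big(2\hB(k)\min\{1,\|p_t-p_{t-k}\|_1\}-\frac{\lambda_k}2\|p_t-p_{t-k}\|_1^2\Big).
\]
If $\lambda_k>0$, this is at most $k\lambda_k\ln K+2T\hB(k)^2/\lambda_k=3\hB(k)\sqrt{kT\ln K}$, and $\sqrt{kT\ln K}\le T$. If $\lambda_k=0$, it is at most $2T\hB(k)$, and either $\hB(k)=0$ or $T<\sqrt{kT\ln K}$. So the sum over $k$ is at most $3\D(\hB)$.
\end{proof}

\subsection{The influence of a probe on earlier rounds}

For rounds $u<t$ define
\[
w_{t,u}=\sum_{k\notin S}B(k)\,\ind\{t-u+k\in S\}.
\]
This is the total cap on what the pulls in $t-S$ pay in round $u$ through lags outside $S$. For fixed $t$ and $k$, at most $m$ values of $u$ satisfy the condition. Therefore
\begin{equation}\label{eq:leak}
\nu\sum_{u<t}w_{t,u}\le\nu m\,B(S^c)\le\delta/2.
\end{equation}
The next two lemmas rest on one observation:
\begin{equation}\label{eq:key}
\text{if $t$ is the earliest probe in $r+S$ and $u<t$ is a probe, then $u-r\notin S$.}
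\end{equation}

Let $\G_t$ be the $\sigma$-field generated by all the variables $Z$ and $V$, all seeds other than $\xi_t$, and the bits $b_u$ of the probes $u<t$. The estimate $\hl_u$ is a function of $Z_u$, $b_u$, $\xi_u$ and $p_u$. By induction, $p_1,\dots,p_t$ are $\G_t$-measurable. So is the arm of every pull up to round $t$ that is not owned by $t$.

\begin{lemma}\label{lem:posterior}
Let $\rho_t=\prod_{u<t}(1+Z_uw_{t,u})$. For every arm $j$,
\[
\Prob\big(h(\xi_t,p_t)=j\mid\G_t\big)\le\rho_t\,p_t(j).
\]
Moreover, $\rho_t$ is independent of $Z_t$, and $\E\rho_t\le1+\frac34\delta$.
\end{lemma}

\begin{proof}
Fix all $Z$ and $V$, all seeds other than $\xi_t$, and a possible sequence of bits before round $t$. This fixes $p_1,\dots,p_t$. Given $\xi_t=\xi$, the probability of this sequence of bits is
\[
\mathcal L(\xi)=\prod_{u<t:\,Z_u=1}\theta_u(\xi)^{b_u}\big(1-\theta_u(\xi)\big)^{1-b_u}.
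\]
Changing $\xi$ affects only the pulls owned by $t$. These do not enter $d_u$. By \eqref{eq:key}, they enter $y_u$ only through lags outside $S$. Hence $|\theta_u(\xi)-\theta_u(\xi')|\le w_{t,u}/4$ for all $\xi,\xi'$.

Since $\theta_u\in[1/4,3/4]$, it follows that $\mathcal L(\xi)\le\rho_t\mathcal L(\xi')$. By Bayes' rule, the law of $\xi_t$ given $\G_t$ has density at most $\rho_t$ with respect to its unconditional law. Fact~\ref{fact:seed} gives the first claim. The marks $Z_u$ are independent, so \eqref{eq:leak} gives
\[
\E\rho_t=\prod_{u<t}(1+\nu w_{t,u})\le e^{\delta/2}\le1+\tfrac34\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:couple}
Fix a round $s\le T$ and a deterministic set $W\subseteq\{s,\dots,T+k_m\}$. Run the algorithm a second time with the same random variables, except that $Z_t$ is set to zero for $t\in W$. Let $\tilde p_t$ denote the distributions of the second run. Then
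\[
\Prob\Big((p_1,\dots,p_s)\ne(\tilde p_1,\dots,\tilde p_s)\ \Big|\ (Z_t)_{t\ge s},\ V\Big)\le\frac\delta8\sum_{t\in W}Z_t.
\]
\end{lemma}

\begin{proof}
The two runs have the same probes before round $s$. The owner of a pull $r$ can differ between them only if, in the first run, the earliest probe in $r+S$ is some $t\in W$. By \eqref{eq:key}, such a pull reaches a probe $u<s$ only through a lag outside $S$.

Suppose the bits of the two runs agree before a probe $u<s$. Then the distributions agree up to round $u$, and so do $I_u$, $C_u$ and $d_u$. The two values of $\theta_u$ differ by at most $\frac14\sum_{t\in W}Z_tw_{t,u}$. Both runs use the same $U_u$. So, given all $Z$ and $V$, the first differing bit occurs in round $u$ with probability at most $\frac14Z_u\sum_{t\in W}Z_tw_{t,u}$. Sum over $u<s$, average over $(Z_u)_{u<s}$, and apply \eqref{eq:leak}.
\end{proof}

\begin{lemma}\label{lem:owner}
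\textup{(a)} For $s\le T$ and $k\in S$, the law of $i_s$ given $\omega(s)=s+k$ is within total variation distance $\delta/4$ of the law of $i_s$.

\textup{(b)} For $t\le T$, we have $\E[d_t\mid Z_t=1]\le\E M_t+\delta/4$.
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:couple} with $W=s+S$. Let $\tilde\imath$ be the arm obtained by applying $h$ to $\tilde p_s$ and to the seed that pull $s$ uses in the first run. The distribution $\tilde p_s$ is independent of the family consisting of $(Z_t,\xi_t)_{t\in W}$, $V_s$ and $\zeta_s$. The owner $\omega(s)$ is a function of $(Z_t)_{t\in W}$ and $V_s$. Given these, the seed used has the standard law. Hence $\tilde\imath$ is independent of $\omega(s)$.

The mean of $\sum_{t\in W}Z_t$ is $1/2$, and its mean given $\omega(s)=s+k$ is at most $3/2$. So $i_s\ne\tilde\imath$ has probability at most $\delta/16$, and conditional probability at most $3\delta/16$. The triangle inequality gives the claim.

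(b) Apply Lemma~\ref{lem:couple} with $s=t$ and $W=\{t\}$. Let $\tilde M_t$ be the movement in the second run. The distributions of the two runs agree up to round $t$ except with probability at most $\delta/8$, both unconditionally and given $Z_t=1$. When they agree,
\[
d_t\le\sum_{k\in S}\hB(k)\,\ind\{h(\xi_t,\tilde p_{t-k})\ne h(\xi_t,\tilde p_t)\}.
\]
The second run is independent of $(Z_t,\xi_t)$. Fact~\ref{fact:seed} therefore gives
\[
\E[d_t\mid Z_t=1]\le\E\tilde M_t+\delta/8\le\E M_t+\delta/4.\qedhere
\]
\end{proof}

\subsection{Deriving the upper bound}

\paragraph{Reduction to the controlled parts.}
Define
\[
g_t=\sum_{k\in C_t}x^i_{t-k,k},\qquad f_t=\sum_{k\in C_t}x^{i_{t-k}}_{t-k,k},\qquad n_t=y_t-f_t.
\]
Both $g_t$ and $f_t$ vanish unless $Z_t=1$.

The pairs $(s,k)$ with $k\notin S$ or $s+k>T$ contribute at most $\delta T+\sum_k\hB(k)\min\{k,T\}$ to the regret against arm $i$. This is at most $\delta T+2\D(\hB)$, because $\min\{k,T\}\le\sqrt{kT}\le2\sqrt{kT\ln K}$. For every other pair, Lemma~\ref{lem:owner}(a) gives
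\[
\E\big[x^i_{s,k}-x^{i_s}_{s,k}\big]\le\frac1q\,\E\big[\ind\{\omega(s)=s+k\}(x^i_{s,k}-x^{i_s}_{s,k})\big]+\frac\delta4B(k).
\]
Group these pairs by $t=s+k$. The regret against arm $i$ is then at most
\begin{equation}\label{eq:reduce}
\frac1q\sum_{t=1}^T\E[g_t-f_t]+\frac54\delta T+2\D(\hB).
\end{equation}

\paragraph{The bias of the estimates.}
Since $\langle\hl_t,p_t\rangle=4Z_tb_t/q$, averaging over $U_t$ gives
\begin{equation}\label{eq:learner}
\E\langle\hl_t,p_t\rangle=\frac1q\,\E\big[Z_t(3-n_t-f_t-d_t)\big].
\end{equation}
Now suppose $Z_t=1$ and $I_t=i$. For $k\in C_t$, either $i_{t-k}=i$, or $d_t$ contains the term $\hB(k)\ge x^i_{t-k,k}-(B(k)-\hB(k))_+$. Hence $f_t+d_t\ge g_t-\delta$, that is,
\[
4\theta_t\le3+\delta-n_t-g_t.
\]
The right side lies in $[2,4]$, because $n_t$ and $g_t$ involve disjoint sets of lags. It is also $\G_t$-measurable, because $n_t$ involves only pulls that $t$ does not own. Averaging over $U_t$ and applying Lemma~\ref{lem:posterior},
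\[
\E[\hl_t(i)\mid\G_t]\le\frac{Z_t}q\,\rho_t\,(3+\delta-n_t-g_t)\le\frac{Z_t}q\big(3+\delta-n_t-g_t+4(\rho_t-1)\big).
\]
Take expectations and subtract from \eqref{eq:learner}. The baseline $n_t$ cancels. With Lemmas~\ref{lem:posterior} and~\ref{lem:owner}(b), we obtain
\begin{align}
\frac1q\,\E[g_t-f_t]&\le\E\langle\hl_t,p_t-e_i\rangle+\frac\nu q\Big(\E M_t+\frac\delta4+\delta+3\delta\Big)\nonumber\\
&\le\E\big[\langle\hl_t,p_t-e_i\rangle+2M_t\big]+\frac{17}2\delta.\label{eq:bias}
\end{align}

\paragraph{The size of the estimates.}
By $\theta_t\le3/4$, Lemma~\ref{lem:posterior} and $\sum_j\sqrt{p_t(j)}\le\sqrt K$,
\begin{align}
\E\sum_jp_t(j)^{3/2}\hl_t(j)^2&=\frac{16}{q^2}\,\E\Big[\frac{Z_tb_t}{\sqrt{p_t(I_t)}}\Big]\le\frac{12\sqrt K}{q^2}\,\E[Z_t\rho_t]\nonumber\\
&\le\frac{21\nu\sqrt K}{q^2}\le168\,m\sqrt K.\label{eq:var}
\end{align}

\paragraph{Conclusion.}
Insert \eqref{eq:bias} into \eqref{eq:reduce}, and then apply Lemma~\ref{lem:omd} and \eqref{eq:var}. The regret against arm $i$ is at most
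\[
\frac{2\sqrt K}\eta+168\,\eta\,mT\sqrt K+5\D(\hB)+\frac{39}4\delta T.
\]
With $\eta=1/(10\sqrt{mT})$, the first two terms sum to $36.8\sqrt{mKT}$. Since $i$ was arbitrary, Theorem~\ref{thm:upper} follows. \qed

\end{document}
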